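\documentclass[12pt]{article}
\usepackage{hyperref,indentfirst}
\usepackage{amsmath,amsthm,amssymb,geometry,enumerate}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\cut}{\operatorname{cut}}

\title{A quantum algorithm for learning any graph up to spectral approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A simple graph $G$ on $n$ vertices is hidden behind an oracle that reports whether a given set of vertices contains an edge. Ferber and Hardiman showed that $\tO(d\sqrt m)$ of these OR queries, made in superposition, identify a graph with $m$ edges and maximum degree $d$. For unrestricted graphs, exact learning takes $\Theta(n^2)$ queries, quantum or classical.

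We show that a quadratic speedup returns if $G$ only has to be learned approximately. With $\tO(n/\eps^2)$ quantum OR queries we find, with high probability, an $\eps$-spectral sparsifier of an arbitrary graph, and with it all cut sizes up to a factor $1\pm\eps$. Classically, even deciding connectivity takes $\Omega(n^2)$ OR queries.

More generally, for graphs promised to have maximum degree (or just degeneracy) at most $d\ge2$, the quantum query complexity of sparsification is $\tilde\Theta(\sqrt{nd}\,\min\{\eps^{-2},d\})$ and that of connectivity is $\tilde\Theta(\sqrt{nd})$. For fixed $\eps$ this is $\tO(\sqrt m)$ on regular graphs of any given degree.
\end{abstract}

\section{Introduction}

Quantum computers are good at extracting information from pooled tests. Grover's algorithm \cite{Grover} evaluates the OR of $N$ bits with $O(\sqrt N)$ queries to single bits. If the OR of any subset of the bits may be queried, Belovs' algorithm \cite{belovs} locates all $k$ ones with $O(\sqrt k)$ queries, however large $N$ is.

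The version of this problem for graphs is the OR query model. A graph $G$ has a known set of $n$ vertices and an unknown set of $m$ edges, and a query asks whether a set of vertices is independent. Classically, the model has been studied both for learning $G$, which Angluin and Chen \cite{AngluinChen} do with $O(m\log n)$ queries, and for estimating its number of edges \cite{beame,CLW}. Montanaro and Shao \cite{montanaroShao} began the study of quantum OR queries and found polynomial speedups for several families of graphs. Ferber and Hardiman then reached the group testing rate of $\sqrt m$, up to logarithms, for all graphs of bounded degree. Throughout, a tilde hides factors polylogarithmic in $n$.

\begin{theorem}[\cite{FH} Theorem 1.3]\label{thm: FH}
A graph with $m$ edges and maximum degree $d$ can be identified, with probability $1-o(1)$, using $\tO(d\sqrt m)$ quantum OR queries.
\end{theorem}

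The factor $d$ cannot simply be dropped. If $G$ is covered by two cliques, then every set of three vertices contains an edge, and the oracle is no stronger than the adjacency matrix. Learning the edges between the cliques then takes $\Omega(n^2)$ quantum queries \cite{montanaroShao,FH}. Thus exact learning of general graphs admits no quantum speedup. This leaves open how much of the structure of a general graph can be learned quickly.

We use the standard notion of approximation from spectral graph theory. The Laplacian of a graph $H$ with positive edge weights $w$ is the symmetric matrix $L_H$ with $f^TL_Hf=\sum_{uv\in E(H)}w_{uv}(f_u-f_v)^2$. An \emph{$\eps$-sparsifier} of $G$ is a weighted subgraph $H$ such that
\[
(1-\eps)L_G\preceq L_H\preceq(1+\eps)L_G .
\]
It determines the components of $G$ exactly. It also determines all cut sizes and Laplacian eigenvalues up to a factor $1\pm\eps$, and all effective resistances up to a factor $(1\pm\eps)^{-1}$.

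Approximation does not help a classical algorithm in the worst case, since deciding whether two cliques are joined by an edge already takes $\Omega(n^2)$ OR queries. On the quantum side, algorithms for the adjacency matrix carry over to our model. D\"urr et al.\ \cite{durr} decide connectivity with $O(n^{3/2})$ such queries, which is optimal for that oracle, and Apers and de Wolf \cite{ApersdeWolf} find an $\eps$-sparsifier with $\tO(n^{3/2}/\eps)$. To our knowledge, these algorithms and exact learning gave the best bounds with OR queries as well. Our main results are the next two theorems.

\begin{theorem}\label{thm: general}
Let $G$ be any graph on $n$ vertices and let $0<\eps<1$. There is a quantum algorithm that outputs an $\eps$-sparsifier of $G$ using
\[
\tO(n/\eps^2)
\]
OR queries. If $G$ is promised to have at most $m$ edges, then $\tO(m^{3/4}/\eps^2)$ queries also suffice. The success probability is $1-O(n^{-5})$.
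\end{theorem}

Recall that $G$ is \emph{$d$-degenerate} if its vertices can be ordered so that each has at most $d$ later neighbors. Graphs of maximum degree $d$ are examples.

\begin{theorem}\label{thm: degenerate}
Let $G$ be a graph on $n$ vertices that is promised to be $d$-degenerate, where $1\le d\le n$, and let $0<\eps<1$. There is a quantum algorithm that outputs an $\eps$-sparsifier of $G$ using
\[
\tO\left(\sqrt{nd}\,\min\{\eps^{-2},d\}\right)
\]
OR queries. The success probability is $1-O(n^{-5})$.
\end{theorem}

For a $d$-regular graph the bound is $\tO(\sqrt m\min\{\eps^{-2},d\})$. In this case the factor $d$ of Theorem \ref{thm: FH} is needed only for high accuracy, and $\tO(\sqrt m)$ queries give any fixed accuracy at every degree. Our bounds are optimal in the following sense, even if only the cuts have to be approximated.

\begin{theorem}\label{thm: lower}
Let $2\le d<n$ and $0<\eps<1$. On graphs with $n$ vertices, a quantum algorithm with success probability at least $2/3$ needs
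\begin{enumerate}[(i)]
\item $\Omega(\sqrt{nd})$ OR queries to decide whether a graph of maximum degree at most $d$ is connected;
\item $\Omega(\sqrt{nd}\,\min\{\eps^{-2},d\})$ OR queries to estimate all cut sizes of such a graph simultaneously within a factor $1\pm\eps$;
\item $\Omega(m^{3/4})$ OR queries to produce such estimates for graphs with at most $m$ edges, if $4\le m\le n$.
\end{enumerate}
\end{theorem}

In particular, for unrestricted graphs, connectivity has quantum OR query complexity $\tilde\Theta(n)$, and sparsification has complexity $\tilde\Theta(n/\eps^2)$ for $\eps\ge n^{-1/2}$.

Our algorithm samples edges according to their effective resistance, as do Spielman and Srivastava \cite{SS}. It obtains resistance estimates from a chain of coarser sparsifiers, as in \cite{LMP,KLMMS}. The difficulty is that the oracle cannot be told to ignore edges, so the few edges of large resistance are masked by the many others. (Cut queries, with which quantum algorithms decide connectivity much faster \cite{LSZ}, do not have this defect.) We first color the graph, using the partition-and-merge idea of \cite{FH}. This lets us query the edges across a chosen cut without seeing those on either side. We then need sparse cuts that separate the ends of the edges of large resistance.

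Partitioning the resistance metric, an idea used in \cite{KMMMNST}, gives cuts that are too large for our purposes by a factor of about the degree. We gain this factor by first grouping the vertices according to a randomly chosen neighbor. This is a variant of the star contraction of Apers et al.\ \cite{star}, which, like the contractions of \cite{GNT}, was designed to preserve a minimum cut. The key point, Lemma \ref{lem: contraction}, is that it also preserves every resistance that is not explained by the degrees of the two endpoints, each with constant probability and up to a constant factor.

\section{Notation and tools}

The hidden graph $G=(V,E)$ is simple and unweighted, and $L=L_G$. For $U\subseteq V$, we write $E(U)$ for the edges inside $U$, $e(U)$ for their number, and $N(U)$ for the set of vertices with a neighbor in $U$. For sets $X,Y\subseteq V$, which may overlap, let
\[
\vec E(X,Y)=\{(x,y)\in X\times Y: xy\in E\}.
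\]
A number is \emph{dyadic} if it equals $2^i$ for some $i\in\mathbb Z$. We assume that $n$ is large and fix the dyadic number $\lambda$ with $20\log_2n\le\lambda<40\log_2n$.

An event holds \emph{with high probability} if it has probability $1-\tO(n^{-10})$. Each union bound below is over $\tO(n^6)$ events of probability $O(n^22^{-\lambda})$, which is within this allowance. A procedure has \emph{cost} $Q$ if there is a high probability event $\mathcal G$ on which it is correct, and its number of queries times the indicator of $\mathcal G$ has expectation at most $Q$. Costs add when polylogarithmically many procedures are run in succession.

A known cost $Q$ gives a worst-case bound. Run $\lambda$ independent copies, stop each after $4Q$ queries, and return the output of any copy that finished. By Markov's inequality, this succeeds with probability $1-O(n^{-5})$, and it uses $\tO(Q)$ queries. It therefore suffices to bound costs.

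We need two concentration inequalities for matrices. The first is the matrix Chernoff bound, in which we have used $(e/\lambda)^\lambda\le2^{-\lambda}$, and the second is the matrix Bernstein bound.

\begin{theorem}[\cite{Tropp} Theorems 1.1 and 1.4]\label{thm: matrix}
Let $Z_1,Z_2,\dots$ be finitely many independent random symmetric $N\times N$ matrices with $\|Z_i\|\le b$.
\begin{enumerate}[(i)]
\item If all $Z_i\succeq0$ and $\|\sum_i\E Z_i\|\le b$, then $\Pr[\|\sum_iZ_i\|\ge\lambda b]\le N2^{-\lambda}$.
\item If all $\E Z_i=0$ and $\|\sum_i\E Z_i^2\|\le b$, then $\Pr[\|\sum_iZ_i\|\ge\eps]\le2Ne^{-\eps^2/(4b)}$ for $0<\eps\le1$.
\end{enumerate}
\end{theorem}

By part (i) with $N=1$, a binomial variable with mean at most $b$, where $b\ge1$, exceeds $\lambda b$ with probability at most $2^{-\lambda}$. We refer to this as the Chernoff bound.

From metric geometry we use random partitions of small diameter.

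\begin{theorem}[\cite{Bartal}]\label{thm: partition}
Let $r$ be a pseudometric on $n$ points and let $\rho>0$. One can sample a partition of the points into parts of diameter less than $\rho$ such that any two points $u,v$ are separated with probability $O(\log n)\,r(u,v)/\rho$.
\end{theorem}

The only quantum subroutines that we use are search and group testing.

\begin{theorem}[\cite{Grover,BBHT}]\label{thm: search}
Suppose that an unknown number $s$ of $t\le n^{O(1)}$ items are marked, and that one query tests an item. With error probability at most $2^{-\lambda}$, we can decide whether $s=0$ with $\tO(\sqrt t)$ quantum queries, and list the marked items with $\tO(\sqrt{t(s+1)})$.
\end{theorem}

\begin{theorem}[\cite{belovs}]\label{thm: cgt}
Let $Z$ be an unknown subset of a known set, with $|Z|\le k$. Given quantum queries that tell whether a chosen set meets $Z$, we can find $Z$ with bounded error using $O(\sqrt k)$ queries.
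\end{theorem}

\begin{remark}\label{rem: cgt}
The bound $k$ need not be known. Try $k=1,2,4,\dots$, reducing the error to $2^{-\lambda}$ by repetition each time. Accept an answer if it has size at most $k$ and its complement misses $Z$. An answer can be accepted only when $|Z|\le k$, so we find $Z$ with $\tO(\sqrt{|Z|+1})$ queries. If $A$ and $T$ are independent sets of $G$, then for $S\subseteq A$ the OR query $S\cup T$ tells whether $S$ meets $N(T)$. Hence we can find $A\cap N(T)$ in this way.
\end{remark}

Our first lemma learns the edges between many pairs of independent sets. Its random tests come from \cite{FH}, and we add a peeling step to handle vertices of large degree.

\begin{lemma}\label{lem: crossing}
Let $(A_1,B_1),\dots,(A_t,B_t)$ be given pairs of independent sets, where $t=\tO(n^2)$, and suppose that each $G[A_i\cup B_i]$ is $2\lambda$-degenerate. Then all of these graphs can be learned at cost $\tO(\sqrt{t(k+1)})$, where $k=\sum_ie(A_i\cup B_i)$ need not be known.
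\end{lemma}
\begin{proof}
Put $k_i=e(A_i\cup B_i)$. At most $k$ indices have $k_i>0$, and Theorem \ref{thm: search} lists them within the stated cost. Since $\sum_i\sqrt{k_i}\le\sqrt{tk}$, it suffices to learn each listed pair $(A,B)=(A_i,B_i)$ with $\tO(\sqrt{k_i})$ queries. The vertices of $A\cap B$ are isolated in $G[A\cup B]$, so we discard them.

Set $\kappa=8\lambda$. Each $a\in A$ starts with all of $B$ as its list of possible neighbors. Draw $4\kappa\lambda$ random sets $T\subseteq B$, including each vertex independently with probability $1/(2\kappa)$. For each of them find $A\cap N(T)$, which has size at most $k_i$, by Remark \ref{rem: cgt}. Remove $T$ from the list of every $a\notin N(T)$.

A neighbor of $a$ is never removed from its list. If $a$ has at most $\kappa$ neighbors in $B$, then one set $T$ removes a given non-neighbor with probability at least
\[
\frac1{2\kappa}\left(1-\frac1{2\kappa}\right)^\kappa\ge\frac1{4\kappa},
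\]
so this non-neighbor survives with probability at most $e^{-\lambda}$. Do the same with $A$ and $B$ exchanged. With high probability, the vertices whose lists have size at most $\kappa$ are exactly those of degree at most $\kappa$ in $G[A\cup B]$, and their lists are correct. Record their edges and delete them. The average degree is at most $4\lambda$, so at least half of the vertices are deleted. After $O(\log n)$ such rounds nothing remains.
\end{proof}

Next we learn the edges within the parts of a random partition, by merging smaller parts in pairs as in \cite{FH}.

\begin{lemma}\label{lem: coloring}
Let $\alpha\ge1$ be dyadic, let $G[X]$ be $\alpha$-degenerate, and choose $\sigma:X\to[\alpha]$ uniformly at random. At cost $\tO(\sqrt{e(X)+\alpha})$ we can partition every set $\sigma^{-1}(i)$ into at most $\lambda+1$ independent sets. Here probabilities and expectations include the choice of $\sigma$.
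\end{lemma}
\begin{proof}
Give each vertex of $X$ an infinite random bit string whose first $\ell_0=\log_2\alpha$ bits encode $\sigma$. The \emph{cells of level $\ell$} are the nonempty classes of vertices that agree in their first $\ell$ bits. There are at most $\min\{2^\ell,n\}$ of them. Fix an order in which each vertex has at most $\alpha$ later neighbors in $X$. By the Chernoff bound, with high probability each vertex has at most $\lambda$ later neighbors in its own cell of level $\ell_0$. Then all cells of level at least $\ell_0$ induce $\lambda$-degenerate graphs. Once the edges of such a cell are known, we can color it with $\lambda+1$ colors without any queries.

For $\ell=\ell_0,\ell_0+1,\dots$, decide with $\tO(2^{\ell/2})$ queries whether some cell of level $\ell$ contains an edge. Stop at the first level $\ell^*$ where none does. For $\ell\ge\ell_0$ we have $\Pr[\ell^*>\ell]\le e(X)2^{-\ell}$. Therefore $\ell^*\le\ell_0+\lambda$ with high probability, and
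\[
\E\,2^{\ell^*/2}\le\sqrt\alpha+\sum_{\ell\ge\ell_0}2^{(\ell+1)/2}\min\{1,e(X)2^{-\ell}\}=O\left(\sqrt{e(X)+\alpha}\right).
\]

Now learn the cells of level $\ell$ for $\ell=\ell^*-1,\dots,\ell_0$. Each is the union of at most two cells of level $\ell+1$, which are already known and colored. Apply Lemma \ref{lem: crossing} once, to all pairs of color classes taken from the two halves of a common cell. There are at most $(\lambda+1)^2\min\{2^\ell,n\}$ pairs. They contain the $k_\ell$ edges of $G[X]$ whose ends first disagree in bit $\ell+1$, and $\E k_\ell=e(X)2^{-\ell-1}$. This level uses $\tO(\sqrt{2^\ell k_\ell}+2^{\ell/2})$ queries. Since $\E\sqrt{2^\ell k_\ell}\le\sqrt{e(X)}$, summing over the at most $\lambda$ levels proves the lemma.
\end{proof}

We combine these two lemmas into a procedure for sampling edges. Let $1\le\alpha,\beta=\tO(n)$ be dyadic. Call $(X,Y)$ an \emph{$(\alpha,\beta)$-pair} if
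\begin{itemize}
\item $G[X]$ is $\alpha$-degenerate and $G[Y]$ is $\beta$-degenerate, and
\item each element of $\vec E(X,Y)$ can be declared \emph{owned} by its first or by its second coordinate, so that each $x\in X$ owns at most $\beta$ elements as a first coordinate, and each $y\in Y$ owns at most $\alpha$ as a second coordinate.
\end{itemize}
Ownership is used only in the analysis. If $G$ is $d$-degenerate and $d$ is dyadic, then any two sets form a $(d,d)$-pair, since we may let the earlier end of each edge own it.

Given an $(\alpha,\beta)$-pair and $0<q\le1$, choose independent uniformly random maps $\sigma:X\to[\alpha]$ and $\pi:Y\to[\beta]$. They split $\vec E(X,Y)$ into the \emph{blocks}
\[
F_{ij}=\vec E(\sigma^{-1}(i),\pi^{-1}(j)).
\]
Select each index $(i,j)$ independently with probability $q$. We call the union of the selected blocks a \emph{$q$-sample} of $(X,Y)$. By the Chernoff bound, with high probability
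\begin{equation}\label{eqn: ownership}
\text{in each coordinate, each vertex owns at most $\lambda$ elements of any one block.}
\end{equation}

\begin{lemma}\label{lem: sample}
A $q$-sample of a given $(\alpha,\beta)$-pair $(X,Y)$ can be learned at cost
\[
\tO\left(\sqrt{|E|+\alpha+\beta}+\sqrt{\alpha\beta}+q\sqrt{\alpha\beta\,|\vec E(X,Y)|}\right).
\]
\end{lemma}
\begin{proof}
Color all sets $\sigma^{-1}(i)$ and $\pi^{-1}(j)$ by Lemma \ref{lem: coloring}. For every selected $(i,j)$, list all pairs $(A,B)$ of color classes $A\subseteq\sigma^{-1}(i)$ and $B\subseteq\pi^{-1}(j)$. Every edge of $G[A\cup B]$ joins $A\setminus B$ to $B\setminus A$, so these edges correspond exactly to the elements of $\vec E(A,B)$. By (\ref{eqn: ownership}), this graph has an orientation with out-degrees at most $\lambda$, so it is $2\lambda$-degenerate.

Apply Lemma \ref{lem: crossing} to the list. Its length $t$ satisfies $\E t\le(\lambda+1)^2q\alpha\beta$. Its total number $k$ of edges is the size of the sample, so $\E k=q|\vec E(X,Y)|$. The claim follows from $\E\sqrt{t(k+1)}\le\sqrt{\E t\cdot\E(k+1)}$.
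\end{proof}

\begin{remark}\label{rem: exact}
Taking $X=Y=V$ and $q=1$, we learn a $d$-degenerate graph with $m\ge1$ edges exactly at cost $\tO(d\sqrt m)$. So Theorem \ref{thm: FH} holds with degeneracy in place of maximum degree. In particular, trees, about which \cite{FH} asks, can be learned with $\tO(\sqrt n)$ queries.
\end{remark}

\section{Locating the edges of large resistance}

In this section and the next, we are given numbers $1\le d\le\nu\le n$ such that $G$ is $d$-degenerate and has at most $\nu$ non-isolated vertices. We round $d$ up to a dyadic number, so that $d\le2\nu$ and $|E|\le\nu d$.

Fix $\gamma>0$ and write $L_\gamma=L+\gamma I$. Suppose that we already know a weighted graph $H$ on $V$ with
\begin{equation}\label{eqn: invariant}
-\tfrac12L_{2\gamma}\preceq L_H-L\preceq\tfrac12L_{2\gamma}.
\end{equation}
Then the known matrix $M=L_H+2\gamma I$ satisfies
\begin{equation}\label{eqn: M}
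\tfrac12L_\gamma\preceq M\preceq3L_\gamma .
\end{equation}
Our estimate for the resistance between $u$ and $v$ is
\[
R(u,v)=\max\{(f_u-f_v)^2: f\in\R^V,\ f^TMf\le1\}.
\]
Since $M\succeq2\gamma I$, we always have $R(u,v)\le1/\gamma$. Since $L\preceq2M$, we have $R(u,v)\le2$ when $uv\in E$. Our aim is to place every edge in a pair $(X,Y)$ that we can afford to sample at a rate comparable to the resistance of that edge.

\subsection{Choosing a random neighbor}

Give each vertex $v$ an independent uniform label $\omega(v)\in[0,1]$. If $v$ is not isolated, let $h(v)$ be its neighbor with the smallest label, and put $\tau(v)=\omega(h(v))$. For isolated $v$, put $\tau(v)=\infty$. Each $h(v)$ is a uniformly random neighbor of $v$, but vertices of large degree tend to make the same few choices.

For dyadic $p\le1$, set
\[
T_p=\{v:\omega(v)\le p\},\qquad\alpha_p=\min\{d,2\lambda/p\}.
\]
We have $\Pr[\tau(v)>p/2]=(1-p/2)^{\deg v}$. So with high probability, for all $v$ and $p$,
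\begin{equation}\label{eqn: degree}
\tau(v)>p/2\quad\Longrightarrow\quad\deg v\le2\lambda/p .
\end{equation}

\begin{lemma}\label{lem: hubs}
The functions $h$ and $\tau$ can be computed at cost $\tO(\sqrt{\nu d})$.
\end{lemma}
\begin{proof}
Let $p_0$ be the dyadic number in $(1/(2n),1/n]$. Put $U_{p_0}=V$, and $U_p=\{v:\tau(v)>p/2\}$ for $p>p_0$. For $p=p_0,2p_0,\dots,1$ we learn all of $\vec E(U_p,T_p)$. This determines $h(v)$ for each $v\in U_p$ with $\tau(v)\le p$, and hence it determines the next set $U_{2p}$.

With high probability, the following three statements hold for all $p$. First, $G[U_p]$ is $\alpha_p$-degenerate. This follows from (\ref{eqn: degree}), or from $2\lambda/p_0\ge n$ when $p=p_0$.

Second, every $v\in U_p$ has at most $\lambda$ neighbors in $T_p$. For $p=p_0$ this follows from the Chernoff bound, as $\E|T_{p_0}|\le1$. For $p>p_0$, condition on $T_p$. If $v$ has more than $\lambda$ neighbors there, then all of them avoid $T_{p/2}$ with probability at most $2^{-\lambda}$.

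Third, $G[T_p]$ is $\beta$-degenerate for $\beta=\lambda\max\{1,pd\}$. This is the Chernoff bound applied to the at most $d$ later neighbors of each vertex.

Thus $(U_p,T_p)$ is an $(\alpha_p,\beta)$-pair in which first coordinates own everything. Moreover, $\alpha_p\beta\le2\lambda^2d$ and $|\vec E(U_p,T_p)|\le\lambda\nu$. Lemma \ref{lem: sample} with $q=1$ gives the stated cost.
\end{proof}

\subsection{Contracting}

Let $W=\{v:M_{vv}\ge6\gamma\}$. By (\ref{eqn: M}), every vertex of $W$ has degree at least $\gamma$, and so is not isolated. Also, every vertex of degree at least $11\gamma$ lies in $W$. Group the vertices of $W$ into \emph{classes} according to the value of $h$. Let $\mathcal C\subseteq\R^V$ be the space of vectors that are constant on each class, and define
\[
r(u,v)=\max\{(g_u-g_v)^2:g\in\mathcal C,\ g^TMg\le1\}.
\]
This is the effective resistance in the network obtained from $H$ by joining every vertex to a new ground vertex with conductance $2\gamma$ and then contracting each class. Effective resistance satisfies the triangle inequality \cite{KleinRandic}, so $r$ is a pseudometric on $V$. Computing it from $H$ and $h$ takes no queries.

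Put $Y_p=\{v:\tau(v)\le p\}$. Roughly, these are the vertices of degree at least $1/p$. The edges inside $Y_p\cap W$ may have total $R$-length of order $\nu$. The next lemma shows that their total $r$-length is only of order $p\nu$, although each long edge is likely to stay long.

\begin{lemma}\label{lem: contraction}
Over the choice of the labels, the following hold.
\begin{enumerate}[(i)]
\item For every dyadic $p\le1$, we have $\E\sum_{uv\in E(Y_p\cap W)}r(u,v)\le2p\nu$.
\item Let $uv\in E$ and $\delta=\min\{\deg u,\deg v\}$. If $R(u,v)\ge2^{10}/\delta$, then $u,v\in W$, and
\[
\Pr\left[r(u,v)\ge2^{-10}R(u,v)\right]\ge1/2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix the labels and give $\mathcal C$ the inner product $\langle g,g'\rangle=g^TMg'$. For an edge $e=uv$ inside $Y_p\cap W$, let $\psi_e\in\mathcal C$ satisfy $\langle\psi_e,g\rangle=g_u-g_v$ for all $g\in\mathcal C$. Then $\langle\psi_e,\psi_e\rangle=r(u,v)$. So the sum in question is the trace of the positive semidefinite operator $g\mapsto\sum_e\langle\psi_e,g\rangle\psi_e$ on $\mathcal C$. This operator has norm at most $2$, because
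\[
\sum_e\langle\psi_e,g\rangle^2\le g^TLg\le2\langle g,g\rangle .
\]
Its rank is at most the number of classes meeting $Y_p$, since the numbers $\langle\psi_e,g\rangle$ depend only on the values of $g$ on those classes. Each such class corresponds to a different non-isolated vertex of $T_p$. The expected number of these vertices is at most $p\nu$.

(ii) Write $R=R(u,v)$. Since $2^{10}/\delta\le R\le1/\gamma$, we have $\delta\ge11\gamma$, and so $u,v\in W$. Choose $f$ with $f^TMf=1$ and $f_u-f_v=\sqrt R$. Then $f^TLf\le2$. Define $g\in\mathcal C$ by $g_w=f_{h(w)}$ for $w\in W$ and $g_w=f_w$ otherwise, and let $z=g-f$. For $w\in W$, the vertex $h(w)$ is a uniform neighbor of $w$, so
\begin{equation}\label{eqn: z}
\deg(w)\,\E z_w^2=\sum_{w':\,ww'\in E}(f_w-f_{w'})^2 .
\end{equation}
Summing over $W$ gives $\E\sum_w\deg(w)z_w^2\le2f^TLf\le4$. The vector $z$ is supported on $W$, where all degrees are at least $\gamma$. Hence
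\[
z^TMz\le3\left(z^TLz+\gamma\|z\|^2\right)\le9\sum_w\deg(w)z_w^2 ,
\]
and $\E z^TMz\le36$. With probability at least $3/4$ we therefore have $z^TMz\le144$, in which case $g^TMg\le(1+12)^2=169$.

Equation (\ref{eqn: z}) also gives $\E z_u^2\le2/\delta$. Thus $|z_u|\ge\sqrt R/4$ has probability at most $32/(\delta R)\le1/32$, and the same holds for $v$. So with probability at least $1/2$ we have both $g^TMg\le169$ and $g_u-g_v\ge\sqrt R/2$. Then $r(u,v)\ge R/676$.
\end{proof}

\subsection{Covering the edges}

A \emph{piece} is a tuple $(X,Y,\alpha,\rho)$ such that $(X,Y)$ is an $(\alpha,d)$-pair, $\alpha\le d$ and $1/\alpha\le\rho\le1$. It \emph{covers} the ordered pair of vertices $(u,v)$ if
\[
u\in X,\qquad v\in Y,\qquad R(u,v)\le2^{11}\rho .
\]
It covers an edge if it covers one of the two orderings of that edge. The \emph{weight} of the piece is $\alpha\rho^2|\vec E(X,Y)|$.

\begin{lemma}\label{lem: cover}
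At cost $\tO(\sqrt{\nu d})$ we can construct $\tO(1)$ tuples, of expected total weight $\tO(\nu)$, which with high probability are pieces and together cover every edge of $G$.
\end{lemma}
\begin{proof}
We describe one trial, which covers any fixed edge with probability at least $1/8$. The union of $8\lambda$ independent trials then covers all edges with high probability.

Choose the labels and compute $h$ and $\tau$ by Lemma \ref{lem: hubs}. The rest of the trial uses no queries. Below, $p$ and $\rho$ range over the dyadic numbers in $[1/d,1]$. Put $X_{1/d}=Y_{1/d}$, and $X_p=Y_p\setminus Y_{p/2}$ for $p>1/d$. These sets partition the non-isolated vertices. For each $\rho$, apply Theorem \ref{thm: partition} to $r$, and form $S_\rho\subseteq V$ by including each part independently with probability $1/2$. The trial outputs the tuples
\begin{align}
&(X_p,\ Y_p,\ \alpha_p,\ p)&&\text{for all }p,\label{eqn: base}\\
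&(X_p\cap W\cap S_\rho,\ (Y_p\cap W)\setminus S_\rho,\ \alpha_p,\ \rho)&&\text{for all }p\le\rho.\label{eqn: cut}
\end{align}

These are pieces when (\ref{eqn: degree}) holds. Indeed, $1/\alpha_p\le p$. If $\alpha_p=d$, any two sets form an $(\alpha_p,d)$-pair. If $\alpha_p<d$, then $p>1/d$ and all vertices of $X_p$ have degree at most $\alpha_p$, so we let first coordinates own everything.

Next we bound the weights. In both of the cases above, $|\vec E(X_p,Y_p)|\le2\alpha_p\nu$. Since $\alpha_pp\le2\lambda$, the tuple (\ref{eqn: base}) has weight at most $8\lambda^2\nu$. Each edge counted in (\ref{eqn: cut}) lies inside $Y_p\cap W$ and has its ends in different parts. By Theorem \ref{thm: partition} and Lemma \ref{lem: contraction}(i), the expected weight of this tuple is at most
\[
\alpha_p\rho^2\cdot O(\log n)\,\frac{2p\nu}{\rho}=\tO(\nu).
\]
Weights never exceed $2n^3$, so the failure of (\ref{eqn: degree}) adds a negligible amount to the expectation.

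Finally, fix an edge, with resistance estimate $R$ and smaller endpoint degree $\delta$. After the labels are chosen, name its ends $u,v$ so that $\tau(u)\ge\tau(v)$, and let $p$ be such that $u\in X_p$. Then $v\in Y_p$.

Suppose that $R<2^{10}/\delta$. With probability at least $1/2$, a given end of degree $\delta$ has $\tau\ge1/(2\delta)$. In that case $p\ge1/(2\delta)>2^{-11}R$, and (\ref{eqn: base}) covers the edge.

Suppose instead that $R\ge2^{10}/\delta$. Let $\rho_0$ be the largest dyadic number that is at most $2^{-10}R$. Then $\rho_0\le1$ and $R\le2^{11}\rho_0$. By Lemma \ref{lem: contraction}(ii), we have $u,v\in W$, and $r(u,v)\ge\rho_0$ with probability at least $1/2$. Fix labels for which this happens. If $\rho_0<p$, then (\ref{eqn: base}) covers the edge. Otherwise $\rho_0$ is one of our scales, and $u,v$ lie in different parts at that scale. So with probability $1/4$ we have $u\in S_{\rho_0}$ and $v\notin S_{\rho_0}$, and then (\ref{eqn: cut}) covers the edge.
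\end{proof}

\section{Learning a sparsifier -- Proof of Theorems \ref{thm: general} and \ref{thm: degenerate}}

Algorithm \ref{alg: main} uses the current approximation $H$ to build pieces, samples the pieces to get a better approximation, and halves $\gamma$. We analyze one pass through its outer loop and then iterate.

\begin{algorithm}[h]
\caption{Sparsify$(G,d,\eps)$}
\label{alg: main}
\textbf{Input}: OR query access to a $d$-degenerate graph $G$, and $0<\eps\le1/2$\\
\textbf{Output}: a $2\eps$-sparsifier of $G$
\begin{algorithmic}[1]
\State $H\gets$ the empty graph, $\quad K\gets2^{16}\lambda^3/\eps^2$
\For{$i=0,1,\dots,\lceil3\log_2n\rceil$}
    \State $\gamma\gets n/2^i$, $\quad M\gets L_H+2\gamma I$, $\quad H'\gets$ the empty graph
    \State Construct pieces using Lemma \ref{lem: cover}.
    \State \emph{Assign} each covered pair $\{u,v\}$, in one ordering, to one piece that covers it.
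    \For{each piece $(X,Y,\alpha,\rho)$}
        \State $q\gets\min\{1,K\rho\}$
        \State Learn a $q$-sample of the $(\alpha,d)$-pair $(X,Y)$ using Lemma \ref{lem: sample}.
        \State Add to $H'$, with weight $1/q$, each sampled pair assigned to this piece.
    \EndFor
    \State $H\gets H'$
\EndFor
\State \Return $H$
\end{algorithmic}
\end{algorithm}

The assignment in line 5 is made for all covered pairs of vertices, adjacent or not. It therefore needs no queries, and it is fixed before the samples are drawn.

\subsection{Sampling the pieces}

The edges in a block are sampled together, so we cannot appeal directly to the usual analysis of independent edge sampling. We show instead that a whole block has not much more influence than a single edge.

\begin{lemma}\label{lem: refine}
If $H$ satisfies (\ref{eqn: invariant}), then one pass through the outer loop has cost $\tO(\sqrt{\nu d}/\eps^2)$. With high probability it produces a weighted subgraph $H'$ of $G$ with
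\[
-\eps L_\gamma\preceq L_{H'}-L\preceq\eps L_\gamma .
\]
\end{lemma}
\begin{proof}
We have $|E|\le\nu d$, $\alpha\le d\le2\nu$ and $q\le K\rho$. By Lemma \ref{lem: sample}, a piece of weight $w$ is therefore sampled at cost $\tO(\sqrt{\nu d}+K\sqrt{dw})$. Lemma \ref{lem: cover} and Jensen's inequality give the total cost.

For correctness, fix pieces that cover all edges, and fix the assignment. For $e=uv\in E$, let $L_e$ be the Laplacian of the single edge $e$, and put $Z_e=L_\gamma^{-1/2}L_eL_\gamma^{-1/2}$. Then $Z_e\succeq0$ and $\sum_eZ_e\preceq I$. If $e$ is assigned to $(X,Y,\alpha,\rho)$, then (\ref{eqn: M}) gives
\[
\|Z_e\|=\max_{f\ne0}\frac{(f_u-f_v)^2}{f^TL_\gamma f}\le3R(u,v)\le2^{13}\rho .
\]
For a block $F$ of this piece, let $Z_F$ be the sum of $Z_e$ over the elements of $F$ that are assigned to the piece. We claim that with high probability every block satisfies
\begin{equation}\label{eqn: block}
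\|Z_F\|\le2^{14}\lambda^2\rho .
\end{equation}

Let $F=F_{ij}$, and consider first the elements owned by their first coordinate. Expose $\pi$. By the Chernoff bound, we may assume that each $x\in X$ owns at most $\lambda$ elements $(x,y)$ with $\pi(y)=j$. Let $Z_x$ be the sum of $Z_e$ over those of them that are assigned to the piece. Then $\|Z_x\|\le b:=2^{13}\lambda\rho$ and $\sum_xZ_x\preceq I$. The contribution to $Z_F$ is $\sum_x\mathbf 1[\sigma(x)=i]Z_x$. Over the choice of $\sigma$, this is a sum of independent positive semidefinite matrices, and its expectation has norm at most $1/\alpha\le\rho\le b$. By Theorem \ref{thm: matrix}(i), its norm is at most $\lambda b$ except with probability $n2^{-\lambda}$. For the elements owned by their second coordinate, exchange the roles of $\sigma$ and $\pi$ and use $1/d\le1/\alpha\le\rho$. Adding the two contributions proves (\ref{eqn: block}).

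Now fix the maps $\sigma,\pi$ of all pieces so that (\ref{eqn: block}) holds. Let $\xi_F$ indicate that the block $F$ is selected, and let $q_F=\E\xi_F$. Each edge is assigned exactly once. Summing over all blocks of all pieces, we thus have $\sum_FZ_F=\sum_eZ_e\preceq I$ and
\[
L_\gamma^{-1/2}(L_{H'}-L)L_\gamma^{-1/2}=\sum_F\left(\frac{\xi_F}{q_F}-1\right)Z_F .
\]
The terms are independent with mean zero, and those with $q_F=1$ vanish. Each of the others has norm at most
\[
\frac{\|Z_F\|}{q_F}\le\frac{2^{14}\lambda^2}{K}=\frac{\eps^2}{4\lambda}.
\]
Their second moments sum to at most $\sum_{F:\,q_F<1}Z_F^2/q_F\preceq\frac{\eps^2}{4\lambda}I$. By Theorem \ref{thm: matrix}(ii), the whole sum has norm less than $\eps$ except with probability $2ne^{-\lambda}$.
\end{proof}

\subsection{Iterate}

Since $L\preceq nI$, the empty graph satisfies (\ref{eqn: invariant}) for $\gamma=n$. Since $\eps\le1/2$, the conclusion of Lemma \ref{lem: refine} for $\gamma$ implies (\ref{eqn: invariant}) for $\gamma/2$. So with high probability all $O(\log n)$ passes succeed, at total cost $\tO(\sqrt{\nu d}/\eps^2)$. The last pass has $\gamma\le n^{-2}$, and the output satisfies
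\[
|f^T(L_H-L)f|\le\eps\left(f^TLf+n^{-2}\|f\|^2\right)\qquad\text{for all }f\in\R^V.
\]

Because $H$ is a subgraph of $G$, neither Laplacian form changes when we add a constant to $f$ on a component of $G$. We may thus assume that $f\neq0$ sums to zero on each component. Some vertex has $|f_v|\ge\|f\|/\sqrt n$, and a path with fewer than $n$ edges joins it to a vertex where $f$ has the opposite sign. Cauchy--Schwarz along this path gives $f^TLf\ge n^{-2}\|f\|^2$. Hence $H$ is a $2\eps$-sparsifier. Replacing $\eps$ by $\eps/2$, we obtain an $\eps$-sparsifier, for any $0<\eps<1$, at cost
\[
\tO\left(\sqrt{\nu d}/\eps^2\right).
\]

Taking $\nu=n$ proves Theorem \ref{thm: degenerate} when $\eps^{-2}\le d$. When $\eps^{-2}>d$, we instead learn $G$ exactly by Remark \ref{rem: exact}, at cost $\tO(d\sqrt{nd})$.

Taking $\nu=d=n$ proves the first bound of Theorem \ref{thm: general}. For the second we may assume $1\le m\le\binom n2$. A graph of minimum degree $k$ has at least $k^2/2$ edges, so $G$ is $\lfloor\sqrt{2m}\rfloor$-degenerate. We take this value of $d$ and $\nu=\min\{n,2m\}$, which gives $\sqrt{\nu d}=O(m^{3/4})$. \qed

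\section{Lower bounds -- Proof of Theorem \ref{thm: lower}}

We regard the oracle as a string of $2^n$ bits, and use the following special case of Ambainis' adversary bound.

\begin{theorem}[\cite{Ambainis}]\label{thm: adversary}
Let $\mathcal X$ and $\mathcal Y$ be disjoint nonempty sets of inputs with a relation between them. Suppose that each member of $\mathcal X$ is related to at least $a$ members of $\mathcal Y$, and each member of $\mathcal Y$ to at least $b$ members of $\mathcal X$. Suppose also that each query distinguishes each input from at most one of the inputs related to it. Then telling $\mathcal X$ from $\mathcal Y$ with bounded error takes $\Omega(\sqrt{ab})$ quantum queries.
\end{theorem}

\subsection{Detecting a missing edge}

For (i), let $k=\lceil n/(d-1)\rceil\ge2$. Split $V$ into cliques $C_1,\dots,C_k$ whose sizes differ by at most one. Each size lies between $n/(2k)$ and $d-1$. Let $\mathcal X$ consist of the graphs obtained by adding exactly one edge between $C_i$ and $C_{i+1}$ for each $i<k$. These graphs are connected and have maximum degree at most $d$. Relate each of them to the $k-1$ disconnected graphs obtained by deleting one added edge, and let $\mathcal Y$ consist of all graphs so obtained. Each member of $\mathcal Y$ is related to at least $(n/(2k))^2$ members of $\mathcal X$.

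A query $S$ distinguishes two related graphs only if the deleted edge is the only edge of the larger graph inside $S$. Given the larger graph, this determines the smaller one. Given the smaller graph, $S$ must be independent in it, so $S$ contains at most one vertex of each clique, and this determines the larger graph. Theorem \ref{thm: adversary} now gives the bound $\Omega(\sqrt{k-1}\cdot n/k)=\Omega(\sqrt{nd})$.

For (iii), take a clique on $s=\lfloor\sqrt m\rfloor$ vertices and $k=\lfloor m/2\rfloor$ further vertices, and leave the rest isolated. In a graph of $\mathcal X$, each of the $k$ vertices is joined to exactly one vertex of the clique, so there are at most $m$ edges. The related graphs of $\mathcal Y$ are obtained by deleting one of these $k$ edges. Estimates of the cuts reveal which vertices are isolated, so they tell $\mathcal X$ from $\mathcal Y$. The argument above applies with $a=k$ and $b=s$, and gives $\Omega(m^{3/4})$.

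\subsection{The dependence on the accuracy}

We now prove (ii). Estimates of the cuts decide connectivity, so (i) covers the case $\eps>1/200$. Assume that $\eps\le1/200$. As in the lower bounds of \cite{Andoni,ApersdeWolf}, we encode a long string in the cuts of a graph.

Let $s$ be the largest dyadic number at most $d/2$, let $t$ be the largest dyadic number at most $\min\{s,(200\eps)^{-2}\}$, and let $k=\lfloor n/(2s)\rfloor$. All three are positive integers. A \emph{gadget} consists of two cliques $A$ and $B$ of size $s$, with $B$ split into $t$ groups of size $s/t$. It stores $st$ bits, one for each $a\in A$ and each group. If the bit is $1$, then $a$ is joined to the whole group, and otherwise to none of it. A string $x$ of $N=kst$ bits defines a graph $G_x$ made of $k$ disjoint gadgets and some isolated vertices. Its maximum degree is less than $2s\le d$.

Given correct estimates for the cuts of $G_x$, choose any $x'$ for which they are also correct. We claim that $x$ and $x'$ differ in at most $N/8$ positions. Work inside one gadget. Every cut there has at most $s^2$ edges, so its sizes in $G_x$ and $G_{x'}$ differ by at most $2\eps s^2$. For $P\subseteq A$ and $Q\subseteq B$, the number of edges between $P$ and $Q$ is
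\[
\tfrac12\big(\cut(P)+\cut(Q)-\cut(P\cup Q)\big),
\]
so it differs by at most $3\eps s^2$. Let $D\in\{0,\pm1\}^{A\times[t]}$ be the restriction of $x-x'$ to the gadget. Splitting the rows and columns by sign, we get, for all $\phi\in\{\pm1\}^A$ and $\chi\in\{\pm1\}^t$,
\[
\frac st\sum_{a,j}\phi_a\chi_jD_{aj}\le12\eps s^2 .
\]
Let $n_a\le t$ be the number of nonzero entries in row $a$. A sum of $n_a$ independent uniform signs has second moment $n_a$ and fourth moment at most $3n_a^2$. By H\"older's inequality, its expected absolute value is at least $\sqrt{n_a/3}\ge n_a/\sqrt{3t}$. Choosing $\chi$ uniformly and then $\phi$ optimally, we conclude that
\[
\sum_an_a\le12\eps\sqrt{3t}\cdot st\le st/8 .
\]
This proves the claim. A $T$-query algorithm for estimating the cuts therefore gives a $T$-query algorithm for guessing $x$ whose expected fraction of wrong bits is at most $\frac13+\frac23\cdot\frac18=\frac5{12}$.

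We finish with an adversary argument. Defer all measurements to the end. Let $\psi_x$ be the current state of the algorithm on $G_x$, let $x^i$ be $x$ with bit $i$ flipped, and put
\[
\Phi=2^{-N}\sum_x\sum_{i=1}^N\langle\psi_x,\psi_{x^i}\rangle .
\]
This quantity is real, equals $N$ initially, and changes only at queries.

Suppose that the final guess for bit $i$ is wrong with probability $a$ on $x$ and with probability $b$ on $x^i$. With $c=(a+b)/2$, the final states satisfy
\[
|\langle\psi_x,\psi_{x^i}\rangle|\le\sqrt{a(1-b)}+\sqrt{b(1-a)}\le2\sqrt{c(1-c)} .
\]
The average of $c$ over $x$ and $i$ is at most $5/12$. By concavity, $\Phi\le\frac{\sqrt{35}}6N<0.99N$ at the end.

Consider one query, and let $\psi_{x,S}$ be the component of $\psi_x$ that queries $S$. If $S$ has two vertices in one of the cliques, the answer does not depend on $x$. Otherwise the answer is the OR of at most $k$ bits of $x$, at most one from each gadget. Let $\mathcal P_S$ be the set of pairs $(x,y)$ at Hamming distance one such that $S$ is independent in $G_x$ but not in $G_y$. Each string is the first member of at most $k$ such pairs, or the second member of at most one, and never both. So the query changes $\Phi$ by at most
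\[
\frac4{2^N}\sum_S\sum_{(x,y)\in\mathcal P_S}\|\psi_{x,S}\|\,\|\psi_{y,S}\|
\le\frac2{2^N}\sum_S\sum_{(x,y)\in\mathcal P_S}\left(\frac{\|\psi_{x,S}\|^2}{\sqrt k}+\sqrt k\,\|\psi_{y,S}\|^2\right)\le2\sqrt k .
\]
It follows that $T\ge N/(200\sqrt k)=st\sqrt k/200$. Since $s=\Theta(d)$, $k=\Theta(n/d)$ and $t=\Theta(\min\{\eps^{-2},d\})$, this is the bound in (ii). \qed

\section{Concluding remarks}

Once a sparsifier is known, anything that can be computed from it costs no further queries. For fixed $\eps$, then, $\tO(n)$ quantum OR queries give a spanning forest of any graph and $(1+\eps)$-approximations to its minimum, maximum and sparsest cuts, although the last two may take exponential time to compute. Two more queries, to the sides of a two-coloring of the forest, decide bipartiteness. The sparsifier itself can be thinned to $O(n/\eps^2)$ edges by the method of Batson, Spielman and Srivastava \cite{BSS}.

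The approximation cannot be removed even for the minimum cut. Join two cliques of size $s=n/2$ by either $j=\lfloor s/2\rfloor$ or $j+1$ edges. For large $s$, the minimum cut is the number of joining edges. Theorem \ref{thm: adversary}, with $a=j+1$ and $b=s^2-j$, shows that computing it exactly takes $\Omega(n^{3/2})$ quantum OR queries.

We have not tried to optimize the logarithmic factors. Does connectivity have complexity exactly $\Theta(\sqrt{nd})$? Our bound of $\tO(m^{3/4}/\eps^2)$ is matched by Theorem \ref{thm: lower} only for fixed $\eps$, and exact learning beats it once $\eps$ is well below $m^{-1/8}$. What is the right dependence on $\eps$ when only the number of edges is given?

\end{document}
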